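\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\Shat}{\widehat{S}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Four-Stage Bound for \\ Noisy Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scarlett (2019) showed that an efficient four-stage algorithm solves noisy group testing with a number of tests that approaches the capacity bound when defectives are rare. We give a short, self-contained proof of this theorem. All four of our stages use the same decision rule, which counts how often an item's presence in a test disagrees with the outcome. The analysis needs only the Chernoff bound and Markov's inequality, and invokes no channel coding theorem and no earlier group testing result. It also applies to every fixed defective set, and to any growing number of defectives.
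\end{abstract}

\section{Introduction}

In group testing, an unknown set $S \subseteq \{1,\dotsc,p\}$ of defective items has to be found by testing pools of items. The problem goes back to Dorfman \cite{Dor43}, and is surveyed in \cite{AJS19}. We describe a pool by its indicator vector $X \in \{0,1\}^p$. With symmetric noise of fixed level $\rho \in (0,\frac12)$, its outcome is
\begin{equation}
    Y = \Big( \bigvee_{j \in S} X_j \Big) \oplus Z, \qquad Z \sim \mathrm{Bernoulli}(\rho), \label{eq:model}
\end{equation}
where $\oplus$ is addition modulo two and $Z$ is drawn independently for each test.

Scarlett \cite{Sca19b} gave an efficient four-stage algorithm for this model whose number of tests has explicit, and often nearly optimal, constants. His proof combines a capacity-achieving code, two versions of a non-adaptive group testing guarantee, and a clean-up theorem from \cite{Sca19a}. We prove the same result by applying one binomial tail bound in each of the four stages.

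\subsection{Problem Setup}

The algorithm knows $p$, $\rho$ and the number of defectives $k$, and may be randomized. A \emph{stage} is a batch of tests chosen using only the outcomes of earlier batches. After the last stage the algorithm outputs a set $\Shat$, and we write $\pe = \PP[\Shat \ne S]$. In \cite{Sca19b}, $S$ is a uniformly random set of size $k = \Theta(p^{\theta})$ with $\theta \in (0,1)$. We bound $\pe$ for each fixed $S$, which covers that setting by averaging.

Logarithms are natural, $H_2$ is the binary entropy function, and $D(a\|b) = a\log\frac{a}{b} + (1-a)\log\frac{1-a}{1-b}$. Note that $D(\rho\|\frac12) = \log 2 - H_2(\rho)$, the capacity of the noise channel. Implied constants may depend on $\rho$.

\subsection{Related Work}

\noindent{\bf Information-theoretic limits.} Vanishing error probability requires at least $(1-o(1))\,k\log\frac{p}{k} \big/ D(\rho\|\frac12)$ tests \cite{Bal13}. The upper bound \eqref{eq:main} below was first reached in \cite{Sca19a}, using an exhaustive search over defective sets. When each item is defective with constant probability, Hintze {\em et al.}\ \cite{Hin24} showed that the second term of \eqref{eq:main} is the exact adaptive threshold.

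\noindent{\bf Non-adaptive algorithms.} The NCOMP decoder \cite{Cha14} accepts an item if few of the tests containing it are negative; see \cite{Geb22} for designs with a fixed number of tests per item. Coja-Oghlan {\em et al.}\ \cite{Coj24} achieved efficient approximate recovery at capacity. Their algorithm followed by the clean-up of \cite{Sca19a} gives another route to \eqref{eq:main}, with only three stages, but that route rests on a long analysis of message passing on a spatially coupled design.

\noindent{\bf Adaptive algorithms.} The plan of isolating defectives in bins and then locating each with a code appears in \cite{Dam12} without noise, and in \cite{Cai17,Sca19b,Wan24} with noise. Of the noisy versions, \cite{Cai17} and \cite{Wan24} do not specify the coefficient of $k \log k$. Teo and Scarlett \cite{Teo22} matched \eqref{eq:main} with a sequential algorithm built on noisy binary search. The algorithm PRESTO of \cite{Hin24}, designed for the linear regime, sorts the items by a few individual tests, certifies the likely defectives by many more, and then searches among the rejected items.

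\subsection{Contributions}

We keep the binning plan of \cite{Sca19b}, and make three changes, each of which removes a part of that proof.

(i) We use about $k\sqrt{\log k}$ bins, whereas \cite{Sca19b} uses polynomially more than $k$. This still isolates almost all defectives, and it makes testing every bin directly affordable. The group testing problem on the bins disappears, along with the approximate recovery analysis of NCOMP.

(ii) Within a bin we test random subsets and keep \emph{every} item that agrees well with the outcomes. The memberships of a non-defective item are independent of the outcomes, whatever the bin contains. One estimate therefore replaces both the coding theorem and the separate counts of false positives from empty bins, collisions and decoding errors.

(iii) We certify the candidates \emph{before} searching for missed defectives. A defective that was lost for any reason is then recovered by the same last step. The clean-up theorem of \cite{Sca19a}, with its ranking of candidates, second round of individual tests and dummy defectives, is not needed.

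The ingredients are known. Cheap repeated tests of bins occur in \cite{Teo22}, the estimate in (ii) is Shannon's random coding argument \cite{Sha48}, the order of steps in (iii) is that of PRESTO \cite{Hin24}, and our last step is a form of NCOMP. What we add is a combination in which one rule and one lemma suffice for the whole theorem.

\section{Main Result} \label{sec:result}

The following statement contains \cite[Thm.~1]{Sca19b}.

\begin{thm} \label{thm:main}
Fix $\rho \in (0,\frac12)$, and let $k \to \infty$ with $k \le p$; for example, $k = \Theta(p^{\theta})$ with $\theta \in (0,1)$. There is a four-stage algorithm with running time $O(p(\log p)^{5/4})$ that uses
\begin{equation}
    n = \bigg( \frac{k\log\frac{p}{k}}{\log 2 - H_2(\rho)} + \frac{k\log k}{D(\rho\|1-\rho)} \bigg)(1+o(1)) \label{eq:main}
\end{equation}
tests and has $\pe \to 0$, uniformly over all $S$ with $|S| \le k$.
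\end{thm}

The proof occupies Section \ref{sec:algo}. In it, the two terms of \eqref{eq:main} arise in the same way. An isolated defective disagrees with the outcomes at rate $\rho$. A non-defective disagrees at rate $\frac12$ in random tests, and at rate $1-\rho$ in individual tests. Random tests thus eliminate non-defectives with exponent $D(\rho\|\frac12)$, and we use them to reduce their number from $p$ to $o(k)$. Individual tests do so with exponent $D(\rho\|1-\rho)$, and we use them to reduce it from $o(k)$ to zero.

\section{Algorithm and its Analysis} \label{sec:algo}

All parameters are set through one slowly growing integer $s$:
\[
    s = \big\lceil (\log k)^{1/8} \big\rceil, \quad \tau = \rho + \frac1s, \quad d = \Big\lceil \frac{k}{s^3} \Big\rceil, \quad \epsilon = e^{-2s}.
\]
Here $\tau$ is the decision threshold and $d$ is the number of mistakes that we tolerate. We take $k$ large enough that $\tau + \frac1s \le \frac12$, and put
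\begin{align*}
    m_1 &= s^3, & m_2 &= s^3 + \bigg\lceil \frac{\log\frac{p}{k}}{D(\tau\|\frac12)} \bigg\rceil, \\
    m_3 &= s^3 + \bigg\lceil \frac{\log k}{D(\tau\|1-\rho)} \bigg\rceil, & m_4 &= \lceil s^2 \log p \rceil.
\end{align*}
The procedure is Algorithm \ref{alg:main}. Each step is one stage, and all random choices are uniform and independent.

\begin{algorithm}
\caption{Four stages with one decision rule.} \label{alg:main}
\smallskip
\underline{Rule}: A test is a \emph{mismatch} for item $j$ if $Y \ne X_j$. In Step $i$, an item is judged on $m_i$ tests, and it \emph{passes} if at most $\tau m_i$ of them are mismatches.
\smallskip

\underline{Steps}:
\begin{enumerate}
    \item[1.] Place each item in one of $s^4 k$ bins at random, and test each bin $m_1$ times. Keep the bins with at most $\tau m_1$ negative outcomes, that is, those whose items pass.
    \item[2.] Test $m_2$ random subsets of each kept bin, and judge each of its items on all of these tests. Let $L$ be the set of items that pass.
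    \item[3.] Test each item of $L$ on its own $m_3$ times. Let $T$ be the set of items that pass.
    \item[4.] Do the following $m_4$ times in parallel: place each item of $\{1,\dotsc,p\} \setminus T$ in one of $2d$ pools at random, and test each pool once. Judge each of these items on the $m_4$ tests containing it. Output $T$ together with the items that pass.
\end{enumerate}
\end{algorithm}

We use the Chernoff bound in the following form \cite[Thm.~1]{Hoe63}. If $M \sim \mathrm{Binomial}(m,q)$, then $e^{-mD(\tau\|q)}$ is an upper bound on $\PP[M \ge \tau m]$ when $q < \tau$, and on $\PP[M \le \tau m]$ when $q > \tau$. Moreover, $D(\tau\|q) \ge 2(\tau-q)^2$.

\begin{lem} \label{lem:rule}
Suppose that an item is judged on $m \ge s^3$ tests, each of which is independently a mismatch with probability $q$. If $q = \rho$, the item fails with probability at most $e^{-2m/s^2} \le \epsilon$. If $\frac12 \le q < 1$, it passes with probability at most
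\[
    \min\big\{ e^{-2m/s^2}, \; \epsilon\, e^{-(m-s^3)D(\tau\|q)} \big\}.
\]
\end{lem}
\begin{proof}
In both cases the probability is at most $e^{-mD(\tau\|q)}$. Since $|\tau - q| \ge \frac1s$, we have $D(\tau\|q) \ge 2/s^2$, and in particular $e^{-s^3 D(\tau\|q)} \le \epsilon$.
\end{proof}

Fix $S$ with $|S| \le k$. We apply the lemma to each step conditionally on the bins and on the earlier steps. The mismatches of a given item are then independent, since each of its tests uses fresh randomness.

{\bf Analysis of the first step.} A bin without defectives tests negative with probability $1-\rho$, so it is kept with probability at most $\epsilon$. The number $N_1$ of such bins that are kept therefore satisfies
\begin{equation}
    \EE[N_1] \le s^4 k \epsilon. \label{eq:N1}
\end{equation}

{\bf Analysis of the second step.} Let $j \notin S$ lie in a kept bin. In each test of that bin, $X_j$ is a fair coin, and it is independent of $Y$ because it does not appear in \eqref{eq:model}. Thus $q = \frac12$, and $j$ passes with probability at most $\epsilon k/p$ by the choice of $m_2$. Hence $N_2 = |L \setminus S|$ satisfies
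\begin{equation}
    \EE[N_2] \le k\epsilon. \label{eq:N2}
\end{equation}

{\bf Analysis of the third step.} An item of $L \setminus S$ has $q = 1-\rho$, so it passes with probability at most $\epsilon/k$ by the choice of $m_3$. The union bound gives
\begin{equation}
    \PP[T \not\subseteq S] \le \frac{\epsilon}{k}\,\EE[N_2] \le \epsilon^2. \label{eq:T}
\end{equation}

Now let $j \in S$. It shares its bin with another defective with probability at most $k/(s^4 k) = s^{-4}$. If it does not, then $Y = X_j \oplus Z$ in every test on which it is judged in Steps 1--3, so $q = \rho$ and each of these steps rejects it with probability at most $\epsilon$. Hence $N_3 = |S \setminus T|$ satisfies
\begin{equation}
    \EE[N_3] \le k(s^{-4} + 3\epsilon). \label{eq:N3}
\end{equation}

{\bf Analysis of the fourth step.} Suppose that $N_3 \le d$. A defective outside $T$ has $q = \rho$. At most $d$ of the $2d$ pools contain a defective, so a non-defective joins such a pool with some probability $\pi \le \frac12$, and it has
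\[
    q = \pi\rho + (1-\pi)(1-\rho) \ge \tfrac12.
\]
Each item outside $T$ is therefore misjudged with probability at most $e^{-2m_4/s^2} \le p^{-2}$. With probability at least $1 - \frac1p$, the items that pass are exactly those of $S \setminus T$.

{\bf Wrapping up: Error probability.} Let $G$ be the event that $N_1, N_2, N_3 \le d$, that $T \subseteq S$, and that Step 4 misjudges no item. On $G$ the output is $S$. Apply Markov's inequality to \eqref{eq:N1}, \eqref{eq:N2} and \eqref{eq:N3}, using $d \ge k/s^3$, and add \eqref{eq:T} and the bound for Step 4. This gives
\begin{equation}
    \PP[G^c] \le \frac1s + (s^7 + 4s^3)\epsilon + \epsilon^2 + \frac1p \to 0, \label{eq:G}
\end{equation}
since $s \to \infty$ and $\epsilon = e^{-2s}$.

{\bf Wrapping up: Number of tests and running time.} On $G$, at most $k+d$ bins are kept and $|L| \le k+d$, so the number of tests is at most
\[
    n := s^7 k + (k+d)(m_2+m_3) + 2d\,m_4.
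\]
We halt the algorithm if its next step would take it beyond $n$ tests. This never happens on $G$, so $\pe \le \PP[G^c]$.

Let $n^*$ be the sum of the two fractions in \eqref{eq:main}. Since $\log\frac{p}{k} + \log k = \log p$, we have $n^* = \Theta(k\log p)$. The first and last terms of $n$ are $O(k(\log p)^{7/8})$ and $O(\frac{k}{s}\log p)$, so both are $o(n^*)$. Since $\tau \to \rho$, $d = o(k)$ and $s^3 = o(\log p)$, the middle term is $n^*(1+o(1))$. This is \eqref{eq:main}.

Finally, forming the tests and counting the mismatches takes $O(m_1 + \dots + m_4) = O((\log p)^{5/4})$ word operations per item, and $O(n)$ further operations overall. Theorem \ref{thm:main} is proved. \hfill$\square$

\subsection{Discussion: Decoding Time and Limitations}

The decoder analyzed in \cite{Sca19b} takes time $O(kp\log p)$, which Theorem \ref{thm:main} improves when $k = \Theta(p^{\theta})$. It is remarked in \cite{Sca19b} that a different sub-routine removes the linear dependence on $p$, leaving a time roughly quadratic in $k$. Appendix \ref{app:fast}, which is not needed for the theorem, shows that our algorithm also admits such a speed-up.

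We have not reduced the number of tests. Our parameters are also chosen for a short proof rather than for practical sizes: the bound \eqref{eq:G} decays only as $(\log k)^{-1/8}$. For a finer dependence on the error probability, with unrestricted adaptivity, see \cite{Teo22}.

\appendices

\section{Faster Decoding} \label{app:fast}

Let $S$ be uniformly random of size $k = \Theta(p^{\theta})$, and fix an integer $r \ge 1$, on which implied constants may now depend. We modify Algorithm \ref{alg:main} so that it still has four stages, satisfies \eqref{eq:main} and has $\pe \to 0$, while decoding takes time $O(kp^{1/r}(\log p)^{5/4})$. For any $\eta > 0$, this is $O(k^{1+\eta})$ once $r > \frac{1}{\theta\eta}$. Decoding time excludes assembling the tests, and assumes constant-time access to the random choices. The prefix search in Step 4 is a known device \cite{Cor05,Pri23}. Below, a \emph{block} is a possibly empty set of items that is treated as one item, and it is defective if one of its members is.

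\emph{Step 1.} Take the bins to be intervals of length at most $\lceil p/(s^4k) \rceil$. Given $j \in S$, each of the at most $p/(s^4k)$ other items of its bin is defective with probability at most $k/p$. So $j$ still shares its bin with another defective with probability at most $s^{-4}$.

\emph{Step 2.} Write the positions within a kept bin using $r$ digits in base $Q = \lceil (p/k)^{1/r} \rceil$. For each of the $r$ places, split the bin into $Q$ blocks according to the digit in that place, and run Step 2 on these blocks with $s^3 + \lceil \log Q / D(\tau\|\frac12) \rceil$ tests. This takes $m_2 + O(s^3)$ tests and $O(Q\log p)$ time per bin. If exactly one block passes in each place, and the resulting digits name an item of the bin, add that item to $L$.

Suppose that the bin has a single defective. By Lemma \ref{lem:rule}, in each place its block fails with probability at most $\epsilon$, and some other block passes with probability at most $Q \cdot \epsilon/Q$. Thus \eqref{eq:N3} holds with $(2r+2)\epsilon$ in place of $3\epsilon$. We now have $N_2 \le |L| \le k + N_1$, so the condition $N_2 \le d$ can be dropped from $G$. Step 3 is unchanged, and the first inequality in \eqref{eq:T} gives $\PP[T \not\subseteq S] \le \epsilon(1 + s^4\epsilon) \to 0$.

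\emph{Step 4.} Label all items using $r$ digits in base $\lceil p^{1/r} \rceil$. For each $i \le r$ in parallel, split the items outside $T$ into blocks according to their first $i$ digits, and run Step 4 on these blocks. This takes $2rd\,m_4 = o(n^*)$ tests. There are $O(p)$ blocks in total, and if $N_3 \le d$ then at most $d$ are defective for each $i$. As before, with probability $1 - O(\frac1p)$ exactly the defective blocks pass.

The decoder examines the prefixes of length one, and afterwards only the one-digit extensions of prefixes that have passed, halting if more than $d$ of one length pass. It finds $S \setminus T$ after examining $O(dp^{1/r})$ blocks, each in time $O(m_4)$. Steps 1 and 3 are decoded in time $O(n)$, so the total time is as claimed.

\end{document}
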